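# How Much Can Membership Queries Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to predict automata and grammars with membership queries. Angluin and Kharitonov gave cryptographic evidence that it is superpolynomial. We determine it up to a constant factor in the exponent.

In particular, assume that the decisional Diffie–Hellman problem on elliptic curves is exponentially hard. Then queries lower the time for $s$-state NFAs from $2^{\Theta(s^2)}$ to $2^{\Theta(s)}$, and for 2-way DFAs from $2^{\Theta(s\log s)}$ to $2^{\Theta(s)}$. With or without queries, the time is $2^{\Theta(s\log s)}$ for unions or intersections of $s$-state DFAs, and $2^{\Theta(s^3)}$ for CFGs in Chomsky normal form with $s$ nonterminals. Without any assumption, each problem is as hard as testing quadratic residuosity for moduli whose length is proportional to the exponent. The lower bounds hold even for a learner that is given a sampler for the distribution.

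We also show that, under subexponential hardness of learning with errors and given noninteractive zero-knowledge proofs, CNF and DNF formulas cannot be predicted in polynomial time by such a learner. Under these assumptions, this answers a question of Angluin and Kharitonov.

# 1 Introduction

A learner sees randomly drawn strings, each labeled by an unknown automaton or grammar, and must guess the label of the next one. It can always succeed by searching through all descriptions of the right size. If it may also ask for the labels of strings it chooses, that is, make *membership queries*, it can sometimes do far better.

For example, Angluin's algorithm [1] learns DFAs with queries in polynomial time, although Kearns and Valiant [16], using a reduction of Pitt and Warmuth [23], showed that the task is cryptographically hard without them. Applied to the subset automaton, the same algorithm handles $s$-state NFAs in time $2^{O(s)}$. Angluin and Kharitonov [2] proved that polynomial time is out of reach for NFAs, 2-way DFAs, unions and intersections of DFAs, and CFGs, as well as for formulas and threshold circuits. They assume that quadratic residuosity, RSA, or factoring is hard.

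Later work extended such results to the uniform distribution for formulas and circuits [17], and to other assumptions and representations [3, 9, 10]. These reductions allow the concept to be polynomially larger than the cryptographic key, so they do not locate the exponent. To our knowledge, no tight bound with queries was known for any of the automata or grammars just listed. We ask: can anything improve on the subset construction, or on exhaustive search?

First, we give a reduction that loses only a constant factor in the length of the key, together with matching algorithms. Our main result is that, if the decisional Diffie–Hellman (DDH) problem on elliptic curves is exponentially hard, the best prediction time is $2^{\Theta(e(s))}$ with $e(s)$ as in Table 1. For quadratic residuosity, the first problem used in [2], the reduction handles moduli of $\Omega(e(s))$ bits.

| Representation | Size $s$ | Without queries | With queries |
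|---|---|---|---|
| DFAs | states | $s\log s$ | (polynomial time [1]) |
| NFAs | states | $s^2$ | $s$ |
| 2-way DFAs | states | $s\log s$ | $s$ |
| Unions or intersections of DFAs | states in each DFA | $s\log s$ | $s\log s$ |
| CFGs | total length of rules | $s\log s$ | $s\log s$ |
| CFGs in Chomsky normal form | nonterminals | $s^3$ | $s^3$ |

*Table 1. The exponents $e(s)$.*

Second, we treat CNF and DNF formulas. The argument of [2] for these classes attaches signatures to examples, so the learner cannot sample the distribution. Section 6 of [2] asks what happens when it can, both for these formulas and for threshold circuits of small depth. Building on Vardi's recent lower bound for passive learning [26], we show that these problems remain hard.

# 2 Preliminaries

## 2.1 Representations of concepts

A concept is a set of binary strings, and sizes are measured as in Table 1. A union or intersection of size $s$ has at most $s^2$ component DFAs. A 2-way DFA has endmarkers and halts when it accepts. A grammar in Chomsky normal form may have the usual extra rule for the empty string. Logarithms are to base 2.

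## 2.2 Prediction with a public distribution

We use the model of [2]. A predictor receives a bound $s$ on the size of the target, a bound $n$ on the length of examples, and an error bound $\epsilon$. It draws labeled examples from an unknown distribution and, if permitted, makes membership queries. It then receives one fresh example and guesses its label without further queries. For every target and distribution, the guess must be wrong with probability at most $\epsilon$.

The distribution is *public* if the predictor is also given a *sampler*, a circuit that generates the distribution from fair coins. In this case the predictor need only succeed on distributions presented in this way.

A predictor *runs in time $T(s)$* if its number of steps is at most $T(s)$ times a fixed polynomial in $n$, $1/\epsilon$, and the size of the sampler, if there is one. Our lower bounds hold for public distributions and $\epsilon=1/4$. Our algorithms work for all distributions and use no sampler.

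# 3 A reduction that preserves the length of the key

In the reductions of [2, 16], the concept contains the whole computation that decrypts a ciphertext. We move that computation into the example. The example spells out a branching program whose variables are the bits of the key. The concept then needs only to store the key and to remember one of five states.

A learner could now read the key by submitting a program of its own. To prevent this, we let the example be the entire history of a machine that prints the program, and we let the concept accept every string that is not such a history. The cost of this test depends on the space used by the machine and not on its running time.

A *program* over a key $K\in\{0,1\}^\lambda$ is a list of instructions $(i,\sigma_0,\sigma_1)$, where $\sigma_0$ and $\sigma_1$ permute $\{1,\dots,5\}$. It starts in state 1, applies $\sigma_{K_i}$ for each instruction, and outputs 1 exactly when the final state is not 1.

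**Definition 1** A *keyed predicate* assigns a bit $F(K,y)$ to strings $K,y$ of a common length $\lambda$. It has *printing time* $L(\lambda)\ge\lambda$ if a deterministic machine, on input $y$, prints a program for $K\mapsto F(K,y)$ in space $O(\lambda)$ and time $L(\lambda)$.

An *attack* on $F$ receives a sampler $S$ for strings $y$ and makes queries to $F(K,\cdot)$. It then receives a challenge $y$ drawn from $S$ and guesses $F(K,y)$ without further queries. It is *successful* if it is correct with probability at least $3/4$ for every $K$ and $S$.

When $F$ is a decryption function, this is a chosen ciphertext attack of the kind considered in [2]. The following criterion allows preprocessing of $y$, as in [16].

**Lemma 2** Suppose $F(K,y)=C_\lambda(K,a(y))$, where the $C_\lambda$ are logspace-uniform circuits of fan-in two and depth $D=O(\log^2\lambda)$. Suppose each bit of $a(y)$ is computable in linear space and polynomial time. Then $F$ has printing time $4^D\lambda^{O(1)}$.

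The central construction is the next lemma.

**Lemma 3** Let $F$ have printing time $L$. There is a constant $c>0$ such that the following holds for each exponent $e$ in Table 1, all sufficiently large $s$, and all $\lambda\le c\,e(s)$.

1. There is an injective map $w$ from $\{0,1\}^\lambda$ to binary strings, independent of the key. In time $L(\lambda)^{O(1)}$ one can compute $w$, recognize its image, and invert it.
2. For every $K\in\{0,1\}^\lambda$, some concept of size at most $s$ in the given representation labels each $w(y)$ by $F(K,y)$.
3. For the entries with queries, this concept labels all other strings by 1.

For intersections of DFAs, all labels are reversed.

This gives a form of the hardness theorem of [2] that keeps track of size.

**Theorem 4** Suppose the problem in an entry of Table 1 with exponent $e$ can be solved for public distributions in time $T(s)$. Let $F,L,c,s,\lambda$ be as in Lemma 3. Then there is a successful attack on keys of length $\lambda$ that takes time $T(s)\cdot(L(\lambda)+|S|)^{O(1)}$.

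The proofs are in Section 7.

# 4 Membership queries and exponential time

## 4.1 Specific predicates with short keys

To apply Theorem 4 without loss, we need keys and ciphertexts of linear length. We adapt the schemes of Hofheinz and Kiltz [15] and of Cramer and Shoup [7]. The ideas in the next two lemmas are theirs. We include proofs because we need these particular forms and time bounds.

A *Blum integer* $N$ is a product of two distinct primes congruent to 3 modulo 4. To *test residuosity* is to decide, with probability at least $2/3$, whether a random element of Jacobi symbol 1 is a square modulo $N$.

**Lemma 5** There is a keyed predicate with polynomial printing time that has the following property. For large $\kappa$, a successful attack taking time $\tau\le2^\kappa/20$, on keys of a length $\lambda=O(\kappa)$ and samplers of a size $\kappa^{O(1)}$, yields a test of residuosity for all $\kappa$-bit Blum integers in time $\tau\kappa^{O(1)}$.

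The *exponential DDH assumption* is the following. There are $\delta>0$ and, for every large $\kappa$, an elliptic curve over a prime field whose elements have $O(\kappa)$ bits. Its points form a group of prime order at least $2^\kappa$, written multiplicatively, with generator $g$. For random $h\ne1$ and random exponents $r,r'$, no circuit of size $2^{\delta\kappa}$ distinguishes $(h,g^r,h^r)$ from $(h,g^r,h^{r'})$ with advantage $1/10$.

**Lemma 6** There is a keyed predicate with printing time $2^{O(\log^2\lambda)}$ that has the following property. For large $\kappa$, a successful attack taking time $\tau\le2^\kappa/20$, on keys of a length $\lambda=O(\kappa)$ and samplers of a size $\kappa^{O(1)}$, yields a DDH distinguisher for these curves with advantage at least $1/10$ and time $\tau\kappa^{O(1)}$.

**Corollary 7** A predictor running in time $T(s)$ for an entry of Table 1 with exponent $e$ yields a test of residuosity for Blum integers of $\Omega(e(s))$ bits, in time $T(s)s^{O(1)}$.

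For example, suppose grammars in Chomsky normal form could be predicted with queries in time $2^{O(s)}$. Then residuosity for $\kappa$-bit moduli could be tested in time $2^{O(\kappa^{1/3})}$, which is below the heuristic running time of the number field sieve.

## 4.2 Matching algorithms

**Theorem 8** For each exponent $e$ in Table 1, the corresponding prediction problem can be solved in time $2^{O(e(s))}$.

Only the bound for 2-way DFAs with queries needs a separate idea, since converting them to DFAs can cost $2^{\Theta(s\log s)}$ states. We use the rank of their Hankel matrices instead. Combining the upper and lower bounds gives the main result.

**Corollary 9** Under the exponential DDH assumption, the optimal prediction time for each exponent $e$ in Table 1 is $2^{\Theta(e(s))}$, whether or not the distribution is public.

# 5 Membership queries and CNF formulas on public distributions

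The encryption scheme of Naor and Yung [20] decrypts in two steps. It checks a proof, which needs no secret, and then runs the decryption of an underlying scheme. A CNF formula can perform the first step when the example lists the values of all gates of the verifier, the device used for signatures in [2]. Vardi [26] showed how tables of partial inner products reduce Regev's decryption [24] to a small CNF formula. We combine these ingredients.

The *subexponential LWE assumption* is the following. For dimension $r$, let $q=r^2$ and $M=(r+1)\lceil\log q\rceil+2r$. Choose $A\in\mathbb Z_q^{M\times r}$ and $z\in\mathbb Z_q^r$ uniformly. Let $\eta$ have $M$ independent discrete Gaussian entries of width $C\sqrt r$, for a fixed large $C$. For some $\theta\in(1/2,1)$ and all large $r$, circuits of size $2^{r^\theta}$ distinguish $(A,Az+\eta)$ from uniform with advantage at most $2^{-r^\theta}$. The distributions are those of [26], where a weaker condition on distinguishers suffices.

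We also need noninteractive zero-knowledge proofs for NP, adaptively sound and adaptively zero-knowledge, as used in [20]. They exist if factoring Blum integers is hard [12], or if LWE is hard for suitable polynomial parameters [21].

**Theorem 10** Assume subexponential LWE and the existence of such proofs. Then CNF formulas, DNF formulas, and threshold circuits of depth two are not polynomially predictable with membership queries, even for public distributions.

# 6 Additional remarks

The examples used for Corollary 7 have polynomial length. Those used for Corollary 9 have length $2^{O(\log^2s)}$, which does not affect the exponents. Theorem 4 also applies when $F$ is a pseudorandom function in uniform $NC^1$ with security exponential in the key length. If one exists, the bounds of Table 1 hold with examples of polynomial length and a fixed distribution for each size, namely $w(y)$ for uniform $y$.

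The proof shows where queries help. An NFA or 2-way DFA with $s$ states can store many more than $s$ bits of key. However, our test of a history costs it a number of states proportional to the length of the tape. A grammar makes the test with few nonterminals, and a union of DFAs divides the work among its components.

We do not determine the exponents for boolean formulas or threshold circuits. Also, Theorem 10 answers the question of [2] through a specific hardness assumption. We do not know whether one-way functions alone make queries useless for CNF formulas on public distributions.

# 7 Proofs

## 7.1 Printing a program

*Proof of Lemma 2.* Barrington's recursion [4] turns a circuit of depth $D$ into a program with at most $4^D$ instructions. A depth-first execution stores $O(D)$ gate names and permutations, which takes $O(D\log\lambda)$ space. When an instruction refers to a bit of $a(y)$, compute that bit. Then print an instruction that reads $K_1$ and applies the selected permutation in both cases. Q.E.D.

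## 7.2 Small representations

*Proof of Lemma 3.* We work over an alphabet $\Sigma$ of constant size and pass to binary at the end. Constants may depend on $F$.

**Storing the key.** We describe three *readers*, each with its own format for instructions. A reader accepts a correctly formatted program exactly when the program outputs 1 on $K$. Its behavior on other strings will not matter. The ways of packing bits are adapted from work on the size of automata and grammars [6, 11, 13]. Below, $\pi=(\sigma_0,\sigma_1)$ is a single letter, $q$ is the state of the program, and indices start at 1.

*(i) A DFA with $O(\lambda/\log\lambda)$ states.* Split $K$ into words of length $h=\lceil\frac12\log\lambda\rceil$. Write an instruction for bit $j$ of word $i$ as $\mathtt a^i\mathtt b^j\pi$.

The DFA counts the $\mathtt a$'s in states $(q,i)$. On the first $\mathtt b$ it moves to $(q,u)$, where $u$ is word $i$. Each further $\mathtt b$ deletes the first bit of $u$. On $\pi$ it applies to $q$ the permutation selected by the first bit of $u$, and resets the counter. It has $O(\lambda/h+2^h)$ states. The corresponding right-linear grammar has total length $O(\lambda/\log\lambda)$.

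*(ii) An NFA with $O(\sqrt\lambda)$ states.* Arrange $K$ as a square matrix, and again write instructions as $\mathtt a^i\mathtt b^j\pi$. On the first $\mathtt b$, the NFA moves from $(q,i)$ to every state $(q,j'-1,K_{ij'})$. Further $\mathtt b$'s decrease the middle component. The letter $\pi$ can be read only when that component is zero. Thus only the guess $j'=j$ survives, and it carries the required bit.

*(iii) A grammar with $O(\lambda^{1/3})$ nonterminals.* Arrange $K$ as a cube, and write instructions as $\mathtt a^i\mathtt b^j\mathtt c^k\pi$. Let $A_i,B_j,C_k$ generate $\mathtt a^i,\mathtt b^j,\mathtt c^k$, using rules such as $A_{i+1}\to\mathtt aA_i$. For $v\in\{0,1\}$, add the rules

$$X_{i,v}\to B_jC_k\ \ \text{whenever }K_{ijk}=v,\qquad Y_v\to A_iX_{i,v},\qquad Z_q\to Y_v\,\pi\,Z_{\sigma_v(q)}.$$

The start symbol is $Z_1$, and each $Z_q$ with $q\ne1$ also generates the empty string. Since $Y_v$ generates exactly the addresses holding $v$, the grammar evaluates the program.

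**The map $w$.** Choose a format. Convert the printing machine into a one-tape machine that prints in this format and halts in time $L^{O(1)}$. With a sufficiently large tape alphabet, it stays within a left marker, the $\lambda$ input cells, and one more cell. Arrange that each state prints a fixed letter or nothing.

Let $d$ be least with $d^3\ge\lambda+3$, and put $\ell=d^3=O(\lambda)$. Write each configuration as a *row* of $\ell$ cells, padded with blanks, with the state attached to the scanned cell. Concatenate the rows from the initial to the halting configuration. Number the positions from 0, and attach to position $i$ a *mark*: the largest $j\le3$ such that $d^j$ divides $i$. This string is $w(y)$. Part 1 of the lemma holds because $y$ is visible in the first row.

Call a symbol *silent* if it contains no printing state. The other symbols of $w(y)$ spell out the program. Readers (i) and (ii) can therefore run on $w(y)$ by ignoring silent symbols. In reader (iii), replace each letter by a nonterminal generating any number of silent symbols followed by one symbol that prints that letter. Allow silent symbols at the end as well. This adds $O(1)$ nonterminals.

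**Recognizing the image of $w$.** We use the local test for histories of Meyer and Stockmeyer [19], divided among DFAs as in Kozen [18]. Let $\varphi$ give the next content of a cell from its present content and those of its two neighbors. For a string $x$, let $x_i$ be the content of position $i$ without its mark, and take $x_{-1}$ to be blank. Consider three conditions.

- (a) The marks are correct, and $\ell$ divides $|x|$.
- (b) The first row is an initial configuration with an input of length $\lambda$. A halting state occurs in the last row and in no other.
- (c) $x_{i+\ell}=\varphi(x_{i-1},x_i,x_{i+1})$ whenever $0\le i<|x|-\ell$.

Every $w(y)$ satisfies them. Neighbors across the end of a row cause no trouble, because the head never leaves the tape. Conversely, suppose $x$ satisfies them and its first row contains $y$. By (c) and induction, $x$ agrees with $w(y)$ on their common length. By (a) and (b), their lengths are equal. Thus the conditions define the image of $w$.

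Condition (a) is checked by three DFAs with $O(d)$ states. For $j=1,2,3$, DFA number $j$ counts modulo $d$ the positions of mark at least $j-1$. It checks that exactly those numbered $0,d,2d,\dots$ have mark at least $j$, and that the final count is zero.

Given (a), a DFA with $O(d)$ states can locate any fixed column $j_2d^2+j_1d+j_0$ in every row. From a mark 3, it advances over $j_2$ marks of value at least 2, then $j_1$ marks of value at least 1, and then $j_0$ positions. The three counts are consecutive, so their sizes add. In particular, one DFA with $O(d)$ states checks (b), by locating the end of the input.

Violations of (c) can be detected as follows.

- An NFA guesses $i$, remembers the value of $\varphi$, and counts to position $i+\ell$. It has $O(\lambda)$ states.
- A 2-way DFA treats each $i$ in turn, moving $\ell$ steps right and $\ell-1$ steps back. It has $O(\lambda)$ states.
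- A union uses one DFA per column. That DFA locates the column in each row and carries the expected symbol to the next row. There are $\ell$ such DFAs, each with $O(d)$ states. They need only be correct when (a) holds.
- A grammar generates $\Sigma^*uvz\,\Sigma^{\ell-2}z'\Sigma^*$ for the constantly many choices of symbols with $z'\ne\varphi(u,v,z)$, ignoring marks, and similarly for $i=0$. By repeated doubling, $\Sigma^{\ell-2}$ needs $O(\log\lambda)$ rules of constant length.

**Assembling the concept.** For the entries with queries, take the strings that violate (a), (b), or (c), together with the language of a reader. This concept labels $w(y)$ by $F(K,y)$ and all other strings by 1.

With reader (i), the concept has each of the following representations:

- an NFA with $O(\lambda)$ states;
- a 2-way DFA with $O(\lambda)$ states, which performs the tests in succession;
- a union of $O(\lambda)$ DFAs with $O(\lambda/\log\lambda)$ states each, whose complement is an intersection of the same size;
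- a grammar of total length $O(\lambda/\log\lambda)$.

With reader (iii), it has a grammar with $O(\lambda^{1/3})$ nonterminals. All right sides have constant length, and only $O(\log\lambda)$ of them are longer than two. Conversion to Chomsky normal form therefore preserves the bound on nonterminals.

For DFAs and 2-way DFAs without queries, use reader (i) alone. For NFAs without queries, use reader (ii) alone. The other entries without queries use the concepts already built.

Finally, replace $\Sigma$ by a binary code of fixed length. This multiplies sizes by a constant. Where part 3 is required, one more test of constant size accepts the strings that cannot be decoded. In every case the size is at most $s$ when $\lambda\le c\,e(s)$ and $c$ is small enough. The number of DFAs in a union is then $O(s\log s)\le s^2$. Q.E.D.

*Proof of Theorem 4.* Run the predictor with $\epsilon=1/4$, with $n=L^{O(1)}$, and with a sampler that applies $w$ to the output of $S$. To supply a labeled example, draw $y$ from $S$ and query $F(K,y)$. Answer a membership query $w(y)$ by querying $F(K,y)$, and answer any other membership query by 1. On challenge $y$, ask for a prediction on $w(y)$. For intersections, reverse all labels and the prediction.

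By Lemma 3, this is an exact simulation for a target of size at most $s$. Q.E.D.

## 7.3 The two predicates

In both constructions, $K$ and $y$ are padded to a common length $O(\kappa)$. Each contains a description of the modulus or curve. The predicate is 0 if these descriptions differ or if $y$ is malformed.

*Proof of Lemma 5.* Let $G$ be the group of squares in $\mathbb Z_N^*$. Its order $m$ is odd, so squaring permutes $G$. The elements of Jacobi symbol 1 are $G\cup-G$, and a unit $R$ lies in $G$ exactly when $R^m=1$.

The key is $(N,m,\alpha)$ with $\alpha\in\mathbb Z_m$. An input is $(N,t,R,V)$ with $0\le t<2^\kappa$ and units $R,V$. Call it *valid* if

$$(V^2)^{2^\kappa}=(R^2)^{t+\alpha2^\kappa}.$$

Set $F=1$ if the input is valid and $R^m=1$.

The numbers $R^{2t}$, $V^{2^{\kappa+1}}$, and $R^{2^i}$ for $i\le2\kappa+1$, all modulo $N$, are computable in linear space and polynomial time. Given these, each test is an iterated product modulo $N$ of numbers selected by key bits. Iterated multiplication and division are in logspace-uniform $NC^1$ [14]. By Lemma 2, the printing time is polynomial.

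The sampler contains $N$, an element $g\in G$, and $X=g^{\alpha2^\kappa}$. It chooses a uniform $t$, a uniform $r<2^{2\kappa}$, and a random sign, and outputs

$$R=\pm g^{r2^\kappa},\qquad V=(g^tX)^r.$$

Here $R$ is within statistical distance $2^{-\kappa}$ of uniform on $\pm\langle g\rangle$, and $V$ is the unique element of $G$ that makes the input valid.

Now let $z=\chi z_0$ be given, with $z_0\in G$ and an unknown sign $\chi$. Put $g=z^2$, so that $\langle g\rangle=\langle z_0\rangle$. Choose a uniform $t^*<2^\kappa$ and a uniform even $\beta<2^{2\kappa+1}$. These implicitly define

$$\alpha=\beta-t^*2^{-\kappa}\pmod m.$$

The pair $(t^*,\alpha)$ is within distance $2^{-\kappa}$ of uniform. We can build the sampler, because $X=g^{\beta2^\kappa-t^*}$.

Consider a query with $t\ne t^*$, and put $W=V^2R^{-2\beta}\in G$. The query is valid exactly when

$$W^{2^\kappa}=(R^2)^{t-t^*},$$

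which we can test. Suppose it is valid, and write $t-t^*=2^ij$ with $j$ odd and $i<\kappa$. Since squaring permutes $G$, the element $U=W^{2^{\kappa-i-1}}$ is the unique square root of $R^{2j}$ in $G$. As $j$ is odd, $R\in G$ exactly when $R^j=U$. So we can answer the query. If a query has $t=t^*$, we give up.

For the challenge, choose a sign $\sigma$ and $r<2^{2\kappa}$ uniformly, and use

$$t=t^*,\qquad R=\sigma z^{2r+1},\qquad V=R^\beta.$$

This input is valid, and $V\in G$ because $\beta$ is even. Also, $R$ is within distance $2^{-\kappa}$ of uniform on $\pm\langle g\rangle$. Its label is 1 exactly when $\sigma=\chi$, so a correct guess reveals $\chi$.

Apart from giving up, this experiment is within distance $O(2^{-\kappa})$ of a real attack with uniform $\alpha$. In a real attack, the value of $t$ in the challenge is independent of the earlier queries. It therefore occurs in one of them with probability at most $\tau2^{-\kappa}$. We find $\chi$ with probability at least $3/4-1/20-o(1)>2/3$. Q.E.D.

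*Proof of Lemma 6.* Let $q$ be the order of the group. The key contains exponents $a_1,a_2,b_1,b_2\in\mathbb Z_q$, and the input contains points $u_1,u_2,v_1,v_2$. Set $F=1$ exactly when

$$u_1^{a_1}u_2^{a_2}=v_1\quad\text{and}\quad u_1^{b_1}u_2^{b_2}=v_2.$$

The points $u_j^{2^i}$ are computable in linear space and polynomial time. On a curve of odd order, one fixed triple of polynomials gives the group law for all pairs of points in projective coordinates [25]. One group operation or equality test thus has depth $O(\log\kappa)$ by [14]. A balanced tree evaluates each equation in depth $O(\log^2\kappa)$, and Lemma 2 applies.

The sampler contains $g$, $h$, $P_1=g^{a_1}h^{a_2}$, and $P_2=g^{b_1}h^{b_2}$. It chooses a bit $\mu$ and an exponent $r$ within distance $2^{-\kappa}$ of uniform. It outputs $(g^r,h^r,P_1^r,P_2^rg^{1-\mu})$, whose label is $\mu$.

Given $(h,u_1,u_2)$, the distinguisher chooses a uniform key and uses it to build the sampler and answer the queries. It then chooses $\mu$ and presents the challenge

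$$(u_1,\ u_2,\ u_1^{a_1}u_2^{a_2},\ u_1^{b_1}u_2^{b_2}g^{1-\mu}).$$

It accepts if the attack guesses $\mu$. On a Diffie–Hellman triple it accepts with probability at least $3/4-2^{-\kappa}$.

Suppose instead that $u_1,u_2$ are independent. Call a pair of points *bad* if it is not of the form $(g^r,h^r)$. Modify the oracle to answer 0 on all bad pairs. Its answers then depend on the key only through $P_1$ and $P_2$.

For a bad pair $(u'_1,u'_2)$, the map $(a_1,a_2)\mapsto(P_1,(u'_1)^{a_1}(u'_2)^{a_2})$ is a bijection. Hence each bad query passes the first equation with probability $1/q$. The modification changes the run with probability at most $\tau/q$.

The challenge pair is bad with probability $1-1/q$. In that case, the same argument for $(b_1,b_2)$ shows that its last component hides $\mu$ perfectly in the modified run. The distinguisher therefore accepts with probability at most $1/2+(\tau+1)/q$. Its advantage is at least $1/4-1/20-o(1)>1/10$. Q.E.D.

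## 7.4 The algorithms and the corollaries

*Proof of Theorem 8.* There are $2^{O(s\log s)}$ DFAs, 2-way DFAs, or grammars of size $s$, up to renaming. There are $2^{O(s^2)}$ NFAs with $s$ states, and $2^{O(s^3)}$ grammars in Chomsky normal form with $s$ nonterminals. In a class of $H$ concepts, any concept consistent with $O(\epsilon^{-1}\log(H/\epsilon))$ random examples has expected error at most $\epsilon$. Exhaustive search finds one.

A union of $s$-state DFAs is a disjunction of some of $2^{O(s\log s)}$ known predicates. Draw $2^{O(s\log s)}\epsilon^{-2}$ examples, and keep every DFA that accepts no negative example. Their union is consistent, and the same bound applies. Intersections are dual.

For NFAs with queries, apply [1] to an equivalent DFA with at most $2^s$ states. Equivalence queries are simulated by random examples in the usual way.

For a 2-way DFA computing $f$, we bound the rank over $GF(2)$ of the Hankel matrix $H[u,v]=f(uv)$. A singly exponential bound over the rationals is due to Petrov, Petrov, and Okhotin [22]. We give a short counting proof in the style of [8].

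Form the graph of all configurations on input $uv$, with an edge for each move. Add a vertex *accept*, with an edge to it from every accepting configuration. Every vertex has outdegree at most one, and *accept* has outdegree zero. So $f(uv)=1$ exactly when the initial configuration and *accept* are in the same undirected component.

Count the colorings by $\{0,1,2\}$ that are constant along edges, give the initial configuration color 0, and give *accept* color 0 or 1. If there are $k$ components, the count is $3^{k-1}$ when $f(uv)=1$ and $2\cdot3^{k-2}$ otherwise. Its parity is $f(uv)$.

Now fix the colors of *accept* and of the $2s$ configurations at the two cells adjacent to the cut between $u$ and $v$. The number of extensions is a function of $u$ times a function of $v$. Therefore $H$ has rank at most $3^{2s+1}$. By [5], a function whose Hankel matrix has rank $\rho$ is learnable with membership and equivalence queries in time polynomial in $\rho$ and the length of the counterexamples. This gives prediction time $2^{O(s)}$. Q.E.D.

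*Proof of Corollaries 7 and 9.* Given $s$, choose $\kappa=\Theta(e(s))$ so that the keys have length at most $c\,e(s)$.

For Lemma 5, Theorem 4 gives an attack of time $\tau=T(s)s^{O(1)}$. If $\tau\le2^\kappa/20$, the lemma applies. Otherwise, factoring by trial division is fast enough. This proves Corollary 7.

For Lemma 6, the attack takes time $\tau=T(s)2^{O(\log^2\kappa)}$. Either $\tau>2^\kappa/20$, or there is a DDH distinguisher computed by circuits of size $(\tau\kappa)^{O(1)}$. Under the assumption, both cases give $\tau=2^{\Omega(\kappa)}$, so $T(s)=2^{\Omega(e(s))}$. Theorem 8 supplies the upper bound. Q.E.D.

## 7.5 CNF formulas

*Proof of Theorem 10.* Fix $\gamma$ with $1/\theta<\gamma<2$. For security parameter $\kappa$, use dimension $r=\lceil(\log\kappa)^\gamma\rceil$. Then

$$2^{r^\theta}=\kappa^{\omega(1)},\qquad q^{O(\sqrt r)}=\kappa^{o(1)}.$$

In Regev's scheme the public key is $(A,b)$, where $b=Az+\eta$. A bit $\mu$ is encrypted, using a uniform $\rho\in\{0,1\}^M$, as

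$$(u,v)=\bigl(A^{\mathsf T}\rho,\ \langle b,\rho\rangle+\mu\lfloor q/2\rfloor\bigr).$$

Decryption tests whether $v-\langle u,z\rangle$ is closer to 0 or to $\lfloor q/2\rfloor$ modulo $q$.

Except with probability $2^{-\Omega(r)}$, we have $\|\eta\|_1=O(r^{3/2}\log r)<q/8$. Replace $\eta$ by zero in the exceptional case, so that decryption never errs. If $(A,b)$ is uniform, the leftover hash lemma makes the ciphertext $2^{-\Omega(r)}$-close to uniform, jointly with $(A,b)$. The scheme is therefore semantically secure against adversaries of size polynomial in $\kappa$.

The theorem of Naor and Yung [20] now gives a scheme secure against decryption queries made before the challenge. Its ciphertext $y$ consists of two encryptions under independent keys and a proof that they encrypt the same bit. Decryption verifies the proof using the public key, and then decrypts the first component $(u,v)$. We let it return 0 when the proof is rejected.

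Following [26], split $u$ and $z$ into $k=\lceil\sqrt r\rceil$ blocks $u_j,z_j$ of $k$ coordinates, padding with zeros. Let $B$ be a circuit of fan-in two that computes from $y$ the verdict of the verifier and all the bits

$$I_t=[v=t],\qquad J_{j,\zeta,t}=[\langle u_j,\zeta\rangle=t]\qquad(j\le k,\ \zeta\in\mathbb Z_q^k,\ t\in\mathbb Z_q).$$

This circuit has polynomial size and depends only on the public key. Let $E(y)$ list $y$ and the values of all gates of $B$.

The target CNF formula has three kinds of clauses. Those of the first kind say that each gate has the correct value, so they hold exactly on the strings $E(y)$. One more clause says that the verifier accepts. Finally, for each $(t_0,\dots,t_k)$ such that $t_0-t_1-\dots-t_k$ decrypts to 0, there is a clause

$$\neg I_{t_0}\vee\neg J_{1,z_1,t_1}\vee\dots\vee\neg J_{k,z_k,t_k}.$$

There are at most $q^{k+1}$ of these. The formula thus has polynomial size, and it is true exactly on the strings $E(y)$ for which $y$ decrypts to 1.

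Suppose there is a polynomial time predictor. Give it the sampler that encrypts a random bit and applies $E$; this sampler is built from the public key alone. Label examples and queries of the form $E(y)$ by asking for the decryption of $y$. Answer all other queries by 0. On challenge $y$, return the prediction for $E(y)$. This recovers the encrypted bit with probability at least $3/4-o(1)$, contradicting security.

Complementing the labels gives the result for DNF formulas. A CNF formula is also a threshold circuit of depth two. Q.E.D.
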